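# Optimal Growth with Bounded or Unbounded Returns: A Short Proof of the Le Van–Morhaim Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le Van and Morhaim characterized the value function of a deterministic growth model as the only upper semicontinuous solution of the Bellman equation that satisfies two transversality conditions. We give a short, self-contained proof. We assume a compact-valued, upper semicontinuous technology and an upper semicontinuous return whose discounted positive part has tails that vanish locally uniformly. These assumptions are implied by theirs. The argument used for uniqueness, when applied to the upper semicontinuous envelope of the value function, proves both that the value function is upper semicontinuous and that optimal paths exist. This needs no topology on paths, no fixed point theorem and no convergence of finite horizon values. Their results on value iteration are deduced afterwards.

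## 1 Introduction

When returns are unbounded, the Bellman operator can sometimes be made into a contraction by a suitable choice of norm (Boyd, 1990; Alvarez and Stokey, 1998). Le Van and Morhaim (2002), cited below as LM, avoid contractions altogether. They allow the return $-\infty$ and any positive discount factor. Their main theorem says that the value function $V$ is the unique solution of the Bellman equation in a class of upper semicontinuous (u.s.c.) functions defined by transversality conditions.

It takes only a few lines to show that a solution in this class must equal $V$. The substantial part is to show that $V$ belongs to the class, and in particular that it is u.s.c. LM do this by compactness arguments on infinite paths. The other established method, that of Schäl (1975), passes to the limit in finite horizon problems.

We show that both constructions can be omitted. Let $T$ be the Bellman operator and let $V^*$ be the smallest u.s.c. function above $V$. The function $TV^*$ is u.s.c. and lies above $TV=V$, so
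$$V^*\le TV^*.$$
The usual uniqueness argument needs only this inequality and a bound at infinity. It produces a feasible path whose total return is at least $V^*$. No path returns more than $V$, so the path is optimal and $V^*=V$.

The idea of taking a semicontinuous envelope and then applying a comparison argument is borrowed from the theory of viscosity solutions (Ishii, 1987; Barles and Perthame, 1987; Barron and Jensen, 1991). The three lemmas below are classical, and we prove each of them. Our contribution is the observation that, with the envelope, they suffice for the whole theorem.

Section 2 sets up the model. Section 3 contains the envelope argument. Section 4 proves the main theorem and compares the proof with earlier ones. Section 5 treats value iteration, and Section 6 gives two examples. Our Theorems 1, 2 and 3 yield Theorems 1, 2 and 4 of LM, numbered as in their version of October 2000. Their Theorem 3, on continuity under additional hypotheses, is a separate result that we do not revisit.

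## 2 The Model

Let $X=\mathbb R^d_+$ and let $\Gamma$ be a correspondence from $X$ into $X$. A *path* is a sequence $\tilde x=(x_0,x_1,\dots)$ with $x_{t+1}\in\Gamma(x_t)$ for all $t$. The set of paths with $x_0=x$ is denoted by $\Pi(x)$. The problem is to maximize over $\Pi(x)$ the total return
$$u(\tilde x)=\lim_{n\to\infty}u_n(\tilde x),\qquad u_n(\tilde x)=\sum_{t=0}^{n-1}\beta^tF(x_t,x_{t+1}).$$
The value function is $V(x)=\sup_{\tilde x\in\Pi(x)}u(\tilde x)$. With $F^+=\max\{F,0\}$, put
$$R_n(x)=\sup_{\tilde x\in\Pi(x)}\sum_{t\ge n}\beta^tF^+(x_t,x_{t+1}),\qquad R=R_0 .$$

Three assumptions are in force throughout Sections 2 to 5.

**(A1)** $\Gamma$ has nonempty compact values and is u.s.c.: if $x^k\to x$ and $y^k\in\Gamma(x^k)$, then a subsequence of $(y^k)$ converges to a point of $\Gamma(x)$.

**(A2)** $F:\operatorname{graph}\Gamma\to[-\infty,\infty)$ is u.s.c., and $\beta>0$.

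**(A3)** For every $x\in X$ and $\varepsilon>0$ there are an integer $N$ and a neighborhood $U$ of $x$ such that $R_N\le\varepsilon$ on $U$.

**Comments on the assumptions**

(A1) follows from (H1) of LM, (A2) from their (H4) and (H5), and (A3) from their (H6). Their growth bound (H2) is used only in Theorem 3(iv) below. Their (H3) says exactly that $V(x)>-\infty$ for $x\ne0$, and we do not need it.

Since $R_n$ is nonincreasing in $n$, (A3) gives $R_n(x)\to0$ for each $x$. It also makes $\sum_t\beta^tF^+(x_t,x_{t+1})$ finite on every path. Hence $u(\tilde x)$ exists in $[-\infty,\infty)$.

Let $\mathcal U$ be the set of u.s.c. functions $X\to[-\infty,\infty)$. For any $f:X\to[-\infty,\infty)$, define
$$Tf(x)=\sup_{y\in\Gamma(x)}\{F(x,y)+\beta f(y)\}.$$
The operator $T$ is monotone. The following lemma is the upper half of the maximum theorem of Berge (1963).

**Lemma 1** *If $f\in\mathcal U$, then the supremum defining $Tf(x)$ is attained, and $Tf\in\mathcal U$.*

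**Proof:** The function $\varphi(x,y)=F(x,y)+\beta f(y)$ is u.s.c., so $\varphi(x,\cdot)$ has a maximum on the compact set $\Gamma(x)$. In particular $Tf(x)<\infty$.

Suppose that $x^k\to x$ and $Tf(x^k)\ge c$ for all $k$. Choose $y^k\in\Gamma(x^k)$ with $\varphi(x^k,y^k)\ge c$. A subsequence of $(y^k)$ converges to some $y\in\Gamma(x)$, and then $Tf(x)\ge\varphi(x,y)\ge c$. Q.E.D.

We record what follows directly from the definitions. For $f\in\mathcal U$, induction on $n$ gives
$$T^nf(x)=\sup_{\tilde x\in\Pi(x)}\{u_n(\tilde x)+\beta^nf(x_n)\}.\tag{1}$$
Thus $T^n0$ is the value of the $n$-period problem, and it lies in $\mathcal U$ by Lemma 1. Since $F\le F^+$,
$$V\le T^n0+R_n,\qquad T^n0\le R,\qquad V\le R.\tag{2}$$
The first inequality shows that $V<\infty$ everywhere.

In the identity $u(\tilde x)=F(x_0,x_1)+\beta u(x_1,x_2,\dots)$, take the supremum first over the continuation from $x_1$ and then over $x_1$. This gives
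$$V=TV.\tag{3}$$
Finally, any path from $x_t$ can serve as a continuation of $(x_0,\dots,x_t)$. So along every path,
$$0\le\beta^tR(x_t)\le R_t(x_0)\longrightarrow0.\tag{4}$$

## 3 Optimal Paths and the Value Function

Consider the following transversality condition on a function $f$:

**(a)** $\limsup_t\beta^tf(x_t)\le0$ along every path.

**Lemma 2** *Let $W\in\mathcal U$ satisfy* (a) *and $W\le TW$. Then for each $x$ there is a path $\tilde x\in\Pi(x)$ with $W(x)\le u(\tilde x)$. In particular, $W\le V$.*

**Proof:** Start from $x_0=x$. By Lemma 1 we can choose successively $x_{t+1}\in\Gamma(x_t)$ with
$$W(x_t)\le TW(x_t)=F(x_t,x_{t+1})+\beta W(x_{t+1}).$$
Then $W(x)\le u_n(\tilde x)+\beta^nW(x_n)$ for all $n$. Let $n\to\infty$ and use (a). Q.E.D.

**Theorem 1** *Assume* (A1)–(A3). *Then $V\in\mathcal U$, and there is an optimal path from every initial state.*

**Proof:** Let
$$V^*(x)=\inf_U\ \sup_{y\in U}V(y),$$
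where $U$ ranges over the neighborhoods of $x$. This is the smallest u.s.c. function $X\to[-\infty,\infty]$ above $V$. We check that Lemma 2 applies to it.

Given $x$ and $\varepsilon>0$, take $N$ and $U$ from (A3). By (2), $V\le T^N0+\varepsilon$ on $U$. Since $T^N0$ is u.s.c.,
$$V^*(x)\le T^N0(x)+\varepsilon\le R(x)+\varepsilon.$$
The first inequality gives $V^*(x)<\infty$, so $V^*\in\mathcal U$. As $\varepsilon$ is arbitrary, $V^*\le R$. Hence $V^*$ satisfies (a), by (4).

By Lemma 1, $TV^*$ is u.s.c. By (3), $TV^*\ge TV=V$. The minimality of $V^*$ therefore gives $V^*\le TV^*$.

Lemma 2 now provides, for each $x$, a path $\tilde x\in\Pi(x)$ with
$$V^*(x)\le u(\tilde x)\le V(x)\le V^*(x).$$
So $V=V^*$, and $\tilde x$ is optimal. Q.E.D.

The proof never subtracts one value from another. States where $V=-\infty$ thus need no separate treatment.

## 4 The Bellman Equation

The classes of LM involve two more conditions on a function $f$:

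**(a′)** For every $x$ and $\varepsilon>0$ there are an integer $N$ and a neighborhood $U$ of $x$ such that $\beta^tf(x_t)\le\varepsilon$ for all $t\ge N$ and all paths starting in $U$.

**(b)** $\beta^tf(x_t)\to0$ along every path with $u(\tilde x)>-\infty$.

Define
$$S=\{f\in\mathcal U:\ f\text{ satisfies (a′) and (b)}\},\qquad S'=\{f\in\mathcal U:\ f\text{ satisfies (a) and (b)}\}.$$
Since (a′) implies (a), we have $S\subset S'$.

**Lemma 3** *If $f\in\mathcal U$ satisfies* (b), *then $\liminf_nT^nf\ge V$.*

**Proof:** If $\tilde x\in\Pi(x)$ and $u(\tilde x)>-\infty$, then by (1) and (b),
$$T^nf(x)\ge u_n(\tilde x)+\beta^nf(x_n)\longrightarrow u(\tilde x).$$
So $\liminf_nT^nf(x)\ge u(\tilde x)$. This also holds when $u(\tilde x)=-\infty$. Take the supremum over $\Pi(x)$. Q.E.D.

**Theorem 2 (Le Van and Morhaim)** *Assume* (A1)–(A3).

*(i) $V$ belongs to $S$ and solves the Bellman equation*
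$$V(x)=\max_{y\in\Gamma(x)}\{F(x,y)+\beta V(y)\},\qquad x\in X.$$

*(ii) This equation has no other solution in $S'$, and hence no other solution in $S$.*

**Proof:** (i) We have $V\in\mathcal U$ by Theorem 1. The equation is (3), and the maximum is attained by Lemma 1. By (2) and (4), along every path,
$$\beta^tV(x_t)\le R_t(x_0).\tag{5}$$
With (A3), this gives (a′). If $u(\tilde x)>-\infty$, then all partial sums are finite and
$$u(\tilde x)-u_t(\tilde x)=\beta^tu(x_t,x_{t+1},\dots)\le\beta^tV(x_t)\le R_t(x_0).$$
Both ends tend to $0$, which gives (b).

(ii) Let $W\in S'$ satisfy $W=TW$. Lemma 2 gives $W\le V$. Since $T^nW=W$ for all $n$, Lemma 3 gives $W\ge V$. Q.E.D.

**Remark 1** LM formulate both (H6) and the condition corresponding to (a′) for every neighborhood of $x$. That wording leaves $S'$ unchanged and can only shrink $S$, so our uniqueness and convergence statements cover it. Under (H6) so worded, (5) places $V$ in the smaller class as well.

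**Comparison with earlier proofs**

*Compactness of paths.* Lemmas 2 and 3 are the two halves of the classical verification argument (see Stokey, Lucas and Prescott, 1989), which LM use for uniqueness. Before reaching it, they establish:

- a growth estimate for paths;
- compactness of $\Pi(x)$ in the product topology;
- semicontinuity of the correspondence $\Pi$;
- upper semicontinuity of $u$ on $\Pi(x)$;
- upper semicontinuity of $V$, by extracting a convergent sequence of optimal paths.

These five steps make up their Lemmas 1 and 2, Proposition 2 and Theorem 1. The envelope argument replaces all of them. Compactness enters our proof of Theorems 1 and 2 only through the one-period Lemma 1.

*Limits of finite horizon problems.* The closest discrete time method is that of Schäl (1975), which also covers stochastic models. See Stidham (1981) for nonzero terminal rewards, and Bäuerle and Rieder (2011, Chapter 7) for a textbook account under a tail condition similar to (A3). There one proves that $T^n0$ converges, that its limit is u.s.c., and that the limit can be exchanged with the maximum in $T$. Verification comes after these steps. In our proof, $V^*$ exists and is u.s.c. by definition, and its minimality replaces the exchange of limit and maximum.

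*Results without semicontinuity.* Kamihigashi (2014) proves, with no topological assumption, that $V$ is the unique fixed point in an order interval whose endpoints satisfy suitable inequalities and transversality conditions. Wiszniewska-Matyszkiel and Singh (2021) study necessary and sufficient terminal conditions. Such results identify $V$ among the solutions of the equation, but Theorem 2 also requires the upper semicontinuity of $V$. Peng, Stachurski and Yang (2026) dispense with contractions under different hypotheses, which include global stability of every policy operator.

## 5 Computing the Value Function

Convergence of value iteration was not used above, and it can now be deduced. The nested compact sets in part (i) are a standard device (Schäl, 1975; Bertsekas, 1977).

**Theorem 3** *Assume* (A1)–(A3).

*(i) If $f\in S'$ and $Tf\le f$, then $T^nf$ decreases pointwise to $V$.*

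*(ii) If $f\in S$, then $T^nf\to V$ pointwise. This applies to $f=0$.*

*(iii) If $F\ge0$, $f\in S$ and $f\ge0$, then $T^nf\to V$ uniformly on compact sets.*

*(iv) Suppose that $\|y\|\le\gamma\|x\|+\gamma'$ on $\operatorname{graph}\Gamma$, where $\gamma,\gamma'\ge0$, and that $\beta<1$ and $\beta\gamma<1$. Let $f\in\mathcal U$ satisfy* (b) *and $f(x)\le A\|x\|+B$ for all $x$, with constants $A,B\ge0$. Then $T^nf\to V$ pointwise. This applies to every real constant $f$.*

**Proof:** (i) The u.s.c. functions $T^nf$ decrease to some $W\in\mathcal U$. Since $W\le f$, the function $W$ satisfies (a). Fix $x$. The sets
$$K_n=\{y\in\Gamma(x):F(x,y)+\beta T^nf(y)\ge W(x)\}$$
are compact and nested. They are nonempty by Lemma 1, because $T^{n+1}f(x)\ge W(x)$. A point $y$ common to all of them satisfies $F(x,y)+\beta W(y)\ge W(x)$. Thus $W\le TW$. Lemma 2 gives $W\le V$, and Lemma 3 gives $W\ge V$.

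(ii) The model with return $F^+$ also satisfies (A1)–(A3), and its value function is $R$. By Theorem 1, $R\in\mathcal U$. Equation (3) for that model, together with $F\le F^+$, gives $TR\le R$. By (4), $R\in S'$. Hence $T^nR\to V$ by (i).

Now fix $x$ and $\varepsilon>0$. By (1), (a′) and $R\ge0$,
$$T^nf(x)\le T^nR(x)+\varepsilon\quad\text{for all large }n.$$
So $\limsup_nT^nf\le V$, and Lemma 3 completes the argument.

(iii) Fix $x$ and $\varepsilon>0$. By (1), (2), (A3), (a′) and the sign assumptions, there are $N$ and a neighborhood $U$ of $x$ such that both $V$ and $T^nf$ lie between $T^n0$ and $T^n0+\varepsilon$ on $U$, for all $n\ge N$. Thus $|T^nf-V|\le\varepsilon$ on $U$ for $n\ge N$. Finitely many such neighborhoods cover any compact set.

(iv) Choose $\rho$ with $\max\{1,\gamma\}<\rho<1/\beta$, and put $c=\gamma'/(\rho-1)$. Along every path, $\|x_{t+1}\|+c\le\rho(\|x_t\|+c)$. Therefore
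$$\beta^tf(x_t)\le A(\beta\rho)^t(\|x_0\|+c)+B\beta^t.$$
This gives (a′), so $f\in S$ and (ii) applies. Real constants satisfy (b) because $\beta<1$. Q.E.D.

## 6 Examples

### 6.1 Example 1: logarithmic utility and a discontinuous technology

Let $p>1$ and $0<\beta<1/p$. Let $g:\mathbb R_+\to\mathbb R_+$ be u.s.c. with $2+g(x)\le(2+x)^p$, and set
$$\Gamma(x)=[0,g(x)],\qquad F(x,y)=\ln(g(x)-y).$$
Then (A1) and (A2) hold. Along every path, $\ln(2+x_t)\le p^t\ln(2+x_0)$, and so $F^+(x_t,x_{t+1})\le p^{t+1}\ln(2+x_0)$. Hence
$$R_n(x)\le\frac{p(\beta p)^n}{1-\beta p}\,\ln(2+x),$$
which gives (A3). Theorems 1, 2 and 3(i)–(ii) therefore apply. One may take $g(x)=x+\lfloor x\rfloor^2$ and $p=2$. This technology satisfies neither the continuity assumption (H1) nor the linear bound (H2) of LM.

### 6.2 Example 2: the neighborhood in (A3) cannot be omitted

Let $X=\mathbb R_+$, $\beta=1$, $\Gamma(x)=\{2x\}$ and $F(x,y)=\max\{0,2-|x-3|\}$. Then (A1) and (A2) hold. The unique path from each state earns a nonzero return only finitely often, so $R_n(x)\to0$ for every $x$.

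We have $V(0)=0$. The path from any $x\in(0,4]$ visits $[2,4]$, so $V(x)\ge1$ there. Thus $V$ is not u.s.c. at $0$, and Theorems 1 and 2 fail if (A3) is weakened to pointwise convergence.
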